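# Reusable Contextual Decision Making: Safe or Efficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction weights and scenario generators are often fitted once and then used with many cost functions. We call such a procedure *safe* if, uniformly over distributions and convex costs, its decisions are asymptotically no worse than those obtained by ignoring the context. We determine how much statistical efficiency safety costs. With $d$ covariates and a $\beta$-times differentiable objective, the unconstrained minimax regret is of order $n^{-\beta/(2\beta+d)}$. Safe reusable procedures attain this exponent if and only if $d\le 4$ or $\beta\le 2$. In all other cases their optimal exponent is $2\beta/(\beta d+8)$, which stays below $2/d$ however smooth the objective is. The upper bound is attained by correcting a local polynomial fit with Laplacian-smoothed residuals. The lower bound covers signed weights, outcome-dependent weights, and arbitrary generators. We also show that, with two or more covariates, smoothing with any bounded radial kernel is unsafe.

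## 1. Introduction

An analytics group often maintains one model of uncertainty for several operational teams. The same demand model may inform replenishment, staffing, and transportation, and the group may not know the costs that its users will attach to it. It cannot promise that the context will help in every task. It would like to promise that the context will not hurt, so that no team would have been materially better off optimizing over the pooled history.

Let $X\in[0,1]^d$ be the context, $Y$ the outcome, and $c(z;Y)$ the cost of a decision $z$. Hong, Huang, and Li (2026) compare two ways of minimizing $h(z;x)=\mathbb E[c(z;Y)\mid X=x]$. Predict-then-optimize (PtO) minimizes a weighted sum of historical costs, and generate-then-optimize (GtO) minimizes an average over generated scenarios. They show that nonnegative covariate-based weights, which preserve convexity, cannot have worst-case regret of smaller order than $n^{-4/(d+4)}$. Signed weights and generators can escape this bound on smooth problems, and both can be shared across tasks. Each method is scored by its *relative cost*, which is negative when the method loses to unconditional sample average approximation (SAA).

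These objects lead to the following question: *Can shared weights or a shared generator rule out a negative relative cost, and how much efficiency must they give up to do so?*

We call a procedure safe if its expected cost exceeds that of the best context-free decision by $o(1)$, uniformly over problem instances and with no smoothness assumption. We measure efficiency by worst-case regret on objectives with $\beta$ bounded derivatives in $x$. Our main result is that the optimal regret of a safe reusable procedure is $n^{-\alpha^*+o(1)}$, where

$$
\alpha^*=\alpha^*(\beta,d)=
\begin{cases}
\dfrac{\beta}{2\beta+d}, & d\le4\ \text{ or }\ \beta\le2,\\[2ex]
\dfrac{2\beta}{\beta d+8}, & d\ge5\ \text{ and }\ \beta\ge3.
\end{cases}
\tag{1}
$$

The first line is the unconstrained minimax exponent. With at most four covariates, safety therefore has no polynomial price at any order of smoothness. It does require suitable weights, because ordinary kernel smoothing is already unsafe in two dimensions.

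The second line is strictly smaller than the minimax exponent. As $\beta\to\infty$ it tends to $2/d$, whereas the minimax exponent tends to $1/2$. Moreover, $2/d<4/(d+4)$ for $d\ge5$. Thus signed weights and generators, once required to be safe, cannot even reach the rate at which Hong et al. locate the barrier for nonnegative weights.

The price comes from combining safety with reuse. A team that validates the model against SAA under its own cost can have both safety and the minimax rate. In high dimensions, that check cannot be built into the shared model without a polynomial loss.

### 1.1. Related Literature

Weighted objectives and the relative cost, under the name coefficient of prescriptiveness, come from Bertsimas and Kallus (2020). Bertsimas and Koduri (2022) use kernel ridge regression (KRR) weights. Consistency results in this literature, like those of Stone (1977), fix the instance before letting $n$ grow, so they do not bound the worst-case harm at a given sample size. The unconstrained exponent $\beta/(2\beta+d)$ is classical (Stone 1982, Yang 1999).

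For a Bayesian decision maker, information is never harmful (Blackwell 1953). Morris and Shin (1997) give a necessary and sufficient condition for this to remain true in every decision problem when beliefs are incorrect. Von Beringe and Whitmeyer (2024) show that an agent who underreacts to information cannot be exploited. Our Lemma 2 is a sufficient condition of this type, and we do not claim it as new. These works do not treat sampling or convergence rates.

Guarantees for unknown downstream losses are also studied as omniprediction (Gopalan et al. 2022) and U-calibration (Kleinberg et al. 2023). The latter uses our benchmark, the best constant decision. The closest lower bounds are those of Rivkin, Okoroafor, and Kim (2026), who force an omnipredictor to memorize hidden signs at many contexts. Our lower bound shares their device of attaching hidden signs to decisions. Their rates concern finitely many labels and a hypothesis class. Ours concern the conflict between the constant benchmark and smoothness in the context, and the sharp exponent requires a new multiscale construction.

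Our estimator combines residual refitting, or twicing (Tukey 1977), with Laplacian smoothing (Smola and Kondor 2003). The trace calculation for its variance, and the change in that calculation at dimension four, appear in Sadhanala, Wang, and Tibshirani (2016) and Green, Balakrishnan, and Tibshirani (2021). There, dimension four limits the guarantees for one estimator. We show that it limits every safe reusable procedure. To our knowledge, neither side of (1) was previously known for $\beta\ge3$, apart from the classical minimax lower bound.

Section 2 defines safety. Section 3 constructs safe weights, and Section 4 gives the matching lower bound. Section 5 discusses the practical choice, and Section 6 concludes. Proofs are in the appendix.

## 2. Problem Formulation

We observe independent copies $\mathcal D_n=\{(X_i,Y_i)\}_{i=1}^n$ of $(X,Y)\sim P$ and then an independent context $X$. Outcomes lie in $\mathbb R^{d_y}$ for a fixed $d_y\ge1$. A cost that depends on the context is accommodated by including the context in the outcome. An *instance* is a triple $(P,\mathcal Z,c)$.

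**Assumption 1.** The set $\mathcal Z\subset\mathbb R^{d_z}$ is nonempty, convex, and compact, with diameter at most $2$. The cost $c(z;y)$ is measurable in $y$, convex and $1$-Lipschitz in $z$, and satisfies $|c|\le1$. The context has a density $p$ on $\mathcal X=[0,1]^d$ with $0<p_{\min}\le p\le p_{\max}$, where $p_{\min}\le1\le p_{\max}$ are fixed.

**Assumption 2.** For an integer $\beta\ge1$ and every $z\in\mathcal Z$, the function $h(z;\cdot)$ is $\beta$ times continuously differentiable, and its partial derivatives of order at most $\beta$ are bounded by $1$ in absolute value.

These are normalized versions of conditions used by Hong et al. (2026). Let $\mathcal P(d_z)$ be the class of instances satisfying Assumption 1, and let $\mathcal P_\beta(d_z)$ be the subclass that also satisfies Assumption 2.

**Definition 1.** A *reusable procedure* maps $\mathcal D_n$, the query $x$, and an independent random seed measurably to a finite signed measure $Q$ on the outcome space. The map does not depend on $(\mathcal Z,c)$. The decision is

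$$
\hat z_n(x)\in\arg\min_{z\in\mathcal Z}\Big\{\hat h_n(z;x):=\int c(z;y)\,Q(dy)\Big\}.
$$

Ties are broken by a fixed measurable rule that depends only on $\mathcal Z$ and the fitted objective, such as the lexicographic rule.

PtO corresponds to $Q=\sum_i\omega_{n,i}(x)\delta_{Y_i}$, where the weights may be negative and may depend on the outcomes. GtO corresponds to the law of the generator, or to the empirical law of its scenarios.

Write $h^*(x)=\min_z h(z;x)$. The worst-case *harm* and *regret* of a procedure are

$$
\mathcal H_n(d_z)=\sup_{\mathcal P(d_z)}\Big\{\mathbb E\,h(\hat z_n(X);X)-\min_{z\in\mathcal Z}\mathbb E\,h(z;X)\Big\},
$$

$$
\mathcal R_n(\beta,d_z)=\sup_{\mathcal P_\beta(d_z)}\mathbb E\big[h(\hat z_n(X);X)-h^*(X)\big].
$$

**Definition 2.** A procedure is *safe* if $\mathcal H_n(d_z)\to0$ for every fixed $d_z$.

To connect safety with relative cost, let $\mathcal R_{\mathrm B}>0$ be the expected regret of unconditional SAA on an instance. The relative cost $\mathrm{RC}_n$ is the expected saving over SAA divided by $\mathcal R_{\mathrm B}$, so

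$$
\mathrm{RC}_n\ge-\mathcal H_n(d_z)/\mathcal R_{\mathrm B}.
$$

Conversely, SAA is within $O(n^{-1/2})$ of the best constant decision, and $\mathcal R_{\mathrm B}\le2$. An unsafe procedure therefore loses to SAA by a fixed amount for infinitely many $n$, and its relative cost, where defined, is below a fixed negative number. The instance on which this happens may change with $n$.

## 3. Safe Weights

In this section, $C$ denotes a constant depending only on $d,\beta,d_z,p_{\min},p_{\max}$. For $1/a\in\mathbb N$, partition $\mathcal X$ into cubic *cells* $C_j$ of side $a$. Cell $j$ has center $\xi_j$ and contains $n_j$ observations, and $j(i)$ denotes the cell of $X_i$.

### 3.1. Partitions: Safety with Limited Use of Smoothness

The simplest safe method solves a separate SAA problem in each cell. Its approximation of $h$ has an error of order $a$, but its decisions are more accurate than this suggests.

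**Lemma 1.** Suppose Assumptions 1 and 2 hold with $\beta\ge2$. A rule that takes decision $z_j$ throughout $C_j$ has regret at most

$$
C\Big(a^2+a^d\sum_j\big[h(z_j;\xi_j)-h^*(\xi_j)\big]\Big).
$$

**Proposition 1.** Cellwise SAA satisfies

$$
\mathcal H_n(d_z)\le C(na^d)^{-1/2},\qquad
\mathcal R_n(\beta,d_z)\le C\big(a^{\min\{\beta,2\}}+(na^d)^{-1/2}\big).
$$

For $\beta\le2$, the choice $a\asymp n^{-1/(2\beta+d)}$ is safe and attains the minimax rate. The bound does not improve beyond $\beta=2$.

### 3.2. Kernels: Use of Smoothness Without Safety

Higher-order kernels are the usual way to exploit more derivatives. The next result shows that they are unsafe, as are the spherical and Gaussian kernels.

**Proposition 2.** Let $d\ge2$, and let $W:\mathbb R^d\to\mathbb R$ be bounded, integrable, and radial, with $\int W=1$. Suppose $b_n\to0$ and $nb_n^d\to\infty$. Then the weights $\omega_{n,i}(x)=W((X_i-x)/b_n)$ satisfy $\liminf_n\mathcal H_n(1)>0$.

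The proof uses a cost with two periodic components in $x$. The kernel damps the faster component so strongly that the slower one determines the decision, although the faster one determines most of the cost. Avoiding this requires a Fourier transform that decays at most quadratically, and hence an unbounded kernel.

### 3.3. Resolvent-Corrected Weights

The resolvent of the Laplacian has exactly this quadratic decay. Its discrete version protects every decision problem.

**Lemma 2.** Let $L$ be the Laplacian of a finite undirected graph, let $N=\operatorname{diag}(n_j)$ with $n_j\ge0$, and let $\lambda\ge0$. For functions $f_j:\mathcal Z\to\mathbb R$, define $F(z)=(N+\lambda L)f(z)$. If $z_j$ minimizes $f_j$ for each $j$, then

$$
\sum_jF_j(z_j)\le\sum_jF_j(z)\qquad\text{for every }z\in\mathcal Z.
$$

Thus, if $F_j$ is the total historical cost in cell $j$, acting on the smoothed costs $(N+\lambda L)^{-1}F$ is never worse on the sample than SAA. We apply this smoother to the residuals of an accurate pilot estimator.

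Let $\beta\ge3$, choose a tuning sequence $\ell_n\ge1$, and set

$$
\varepsilon=n^{-\alpha^*},\qquad
a=\frac1{\lceil\varepsilon^{-1/2}\rceil},\qquad
r=\frac1{\lceil\varepsilon^{-1/\beta}\rceil},\qquad
b=\frac r{\ell_n},\qquad
\lambda=na^{d-2}b^2 .
\tag{2}
$$

*Pilot.* Partition $\mathcal X$ into *blocks* of side $r$ with centers $\zeta_k$. In block $k$, fit a polynomial $g_k(z;\cdot)$ of degree at most $\beta-1$ to the responses $c(z;Y_i)$ by least squares. Fix a smooth $\psi\ge0$ that is supported in $[-1,1]^d$ and positive on $[-\frac12,\frac12]^d$. Define

$$
g(z;x)=\sum_k\psi_k(x)\,g_k(z;x),\qquad
\psi_k(x)=\frac{\psi((x-\zeta_k)/r)}{\sum_{k'}\psi((x-\zeta_{k'})/r)} .
$$

*Correction.* Join two cells by an edge when they share a face. Let $u(z)$ minimize

$$
\sum_{i=1}^n\big(c(z;Y_i)-g(z;X_i)-u_{j(i)}\big)^2+\lambda\sum_{\text{edges }\{j,j'\}}(u_j-u_{j'})^2 ,
$$

and put

$$
\hat h_n(z;x)=g(z;\xi_j)+u_j(z)\qquad\text{for }x\in C_j.
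\tag{3}
$$

Both steps are linear in the responses. Hence (3) is a PtO objective whose weights depend only on the covariates and sum to one. On an exceptional set of designs, specified in Appendix A.3, we use the weights $1/n$ instead.

**Theorem 1 (Upper Bound for Safe Weights).** For $\beta\ge3$, $n\ge2$, and every $d_z$, procedure (3) satisfies

$$
\mathcal H_n(d_z)\le C\big(\ell_n^{-2}+n^{-\gamma}\big),\qquad
\mathcal R_n(\beta,d_z)\le C\,\ell_n^2\,n^{-\alpha^*}(\log n)^{\mathbb 1\{d=4\}/2},
$$

where $\gamma=\alpha^*\min\{\frac12-\frac1\beta,\frac2\beta\}>0$. In particular, the procedure is safe whenever $\ell_n\to\infty$, however slowly.

An informal calculation explains the second line of (1). By Lemma 1, regret $\varepsilon$ permits cells of side $a=\sqrt\varepsilon$. The pilot has resolution $r=\varepsilon^{1/\beta}$. In high dimensions, the correction gives the query's own cell a total weight of about $(a/r)^2$. The resulting noise, $(a/r)^2(na^d)^{-1/2}$, is at most $\varepsilon$ when $n\ge\varepsilon^{-d/2-4/\beta}$. We next show that no other construction avoids this requirement.

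## 4. The Safety–Efficiency Dilemma

### 4.1. A Lower Bound for Predictive and Generative Procedures

**Theorem 2 (Lower Bound for Reusable Procedures).** Let $\beta\ge2$ and $\alpha>2\beta/(\beta d+8)$. There exist $d_z^*$ and $n_0$, depending only on $(\alpha,\beta,d)$, such that for every $n\ge n_0$ and every reusable procedure,

$$
\mathcal R_n(\beta,1)\le n^{-\alpha}\quad\Longrightarrow\quad\mathcal H_n(d_z^*)\ge\frac14 .
$$

The harm occurs on an instance with uniform covariates and a cost that is linear in $z$.

Thus any polynomial improvement on the second line of (1) causes a fixed amount of harm. This is so even if the improvement is required only for scalar decisions.

The proof turns the accuracy of the procedure against it. We assign a random sign to each small cell and construct a task in which the optimizer reports, digit by digit, the context implied by $Q$. Low regret forces this report to fall in the correct cell. The task then penalizes agreement between the sign of the reported cell and the sign of the true cell. Low regret also forces $Q$ to spread its mass so widely that the penalty is almost invisible in the fitted objective. The optimizer therefore incurs it at most contexts. Reading the location one digit at a time makes the report stable enough to give the sharp exponent.

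**Remark 1.** Covariate-based weights are unchanged when the outcome is replaced by a function of it. For these weights, the harmful instance can be written with the cost $c(z;y)=z^\top y$ and outcomes in the unit ball of $\mathbb R^{d_z^*}$.

**Remark 2.** Proposition 1 of Hong et al. (2026) bounds the regret of Matérn KRR weights, with regularization of order $(\log n)/n$, by $O(n^{-\nu/(2\nu+d)}\sqrt{\log n})$. It applies to objectives that are Lipschitz in $x$ and uniformly bounded in the Sobolev space of integer order $s=\nu+d/2$, and hence to $\mathcal P_s(1)$. By Theorem 2, these weights are unsafe whenever $d\ge5$ and $\nu\ge2d/(d-4)$.

### 4.2. The Optimal Exponent

Combining the preceding results with the classical minimax lower bound gives the full answer.

**Theorem 3.** Let $\beta,d\ge1$ be integers, and let $\alpha^*$ be given by (1). Some safe procedure with covariate-based weights satisfies $\mathcal R_n(\beta,d_z)=O(n^{-\alpha^*}\log n)$ for every $d_z$. Conversely, for every safe reusable procedure and every $\alpha>\alpha^*$, we have $\mathcal R_n(\beta,1)>n^{-\alpha}$ for all sufficiently large $n$.

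## 5. Choosing Among Safety, Efficiency, and Reuse

A procedure that knows the cost faces no dilemma. On half of the sample, compute the SAA decision and the rule that minimizes the pilot $g$, with $r\asymp n^{-1/(2\beta+d)}$. Keep whichever has the lower average cost on the other half. Since costs are bounded, the selected rule is within $O(n^{-1/2})$ of the better candidate in expectation. Its harm is $O(n^{-1/2})$, and by (A.3) its regret is $O(n^{-\beta/(2\beta+d)})$.

Any two of the three requirements are therefore compatible. Table 1 summarizes the options.

**Table 1.** Attainable regret exponents.

| Requirement | Regime | Method | Exponent |
|---|---|---|---|
| Reuse only | All | Local polynomial weights | $\beta/(2\beta+d)$ |
| Safety only | All | Validation for each task | $\beta/(2\beta+d)$ |
| Safety and reuse | $\beta\le2$ | Cellwise SAA | $\beta/(2\beta+d)$ |
| Safety and reuse | $\beta\ge3$, $d\le4$ | Corrected weights (3) | $\beta/(2\beta+d)$ |
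| Safety and reuse | $\beta\ge3$, $d\ge5$ | Corrected weights (3) | $2\beta/(\beta d+8)$ |

The difference can be large. With $d=20$ and $\beta=10$, the exponent falls from $1/4$ to $5/52$. With few covariates, a data team can supply safe weights directly. With many, the results favor supplying held-out observations along with the model, so that each user can run the comparison with SAA.

## 6. Conclusion

We have determined the regret exponent of reusable procedures that are uniformly no worse than ignoring the context. The requirement has a polynomial price exactly when there are more than four covariates and more than two derivatives.

Several questions remain. The dimension $d_z^*$ in Theorem 2 grows as $\alpha$ approaches the threshold, and we do not know the exponent when safety is required only for scalar decisions. The weights in Theorem 1 are signed, so the lower bound need not be tight within the class of generators. The lower bound also uses the full class of smooth objectives and exact minimization of the fitted objective. Assuming smooth conditional densities, or regularizing the downstream problem, may change the answer.

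# Appendix

## A. Proofs in Section 3

We use a standard maximal inequality. Let $f_1,\dots,f_n$ be independent mean-zero random functions on $\mathcal Z$. Suppose $|f_i|\le w_i$ and $f_i$ is $w_i$-Lipschitz, for deterministic $w_i$. Then

$$
\mathbb E\sup_z\Big|\sum_if_i(z)\Big|\le C\Big(\sum_iw_i^2\Big)^{1/2}.
\tag{A.1}
$$

Indeed, the sum has sub-Gaussian increments by Hoeffding's inequality, and Dudley's inequality applies (Vershynin 2018, Theorem 8.1.3).

Let $\pi_j=\mathbb P(X\in C_j)$, $\bar h_j(z)=\mathbb E[c(z;Y)\mid X\in C_j]$, and $G_j(z)=\sum_{i:j(i)=j}c(z;Y_i)$. A rule that takes decision $z_j$ on $C_j$ has expected cost $\sum_j\pi_j\bar h_j(z_j)$. Define

$$
\Delta=\sum_j\sup_z\big|n^{-1}G_j(z)-\pi_j\bar h_j(z)\big| .
$$

Conditional on the cell memberships, (A.1) bounds the expectation of $\sup_z|G_j-n_j\bar h_j|$ by $C\sqrt{n_j}$. Also, $\mathbb E|n_j-n\pi_j|\le\sqrt{n\pi_j}$. Hence, under Assumption 1 alone,

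$$
\mathbb E\Delta\le C\sum_j\sqrt{\pi_j/n}\le C(na^d)^{-1/2}.
\tag{A.2}
$$

### A.1. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Pointwise regret is nonnegative, so we may replace $p$ by $p_{\max}$. Taylor's theorem and the symmetry of the cell give

$$
\int_{C_j}h(z_j;x)\,dx\le a^d\big[h(z_j;\xi_j)+Ca^2\big].
$$

It remains to show that $a^d\sum_jh^*(\xi_j)-\int h^*\le da^2$.

Restrict $h^*$ to a line parallel to a coordinate axis, parametrized by $t\in[0,1]$. The function $\varphi(t)=h^*(t)-t^2/2$ is a minimum of concave $2$-Lipschitz functions, so it is concave and $2$-Lipschitz. On an interval of length $a$, its integral is at least the trapezoidal approximation. The midpoint approximation therefore exceeds the integral by at most $a^2(s_--s_+)/4$, where $s_-$ and $s_+$ are the chord slopes on the two halves.

These slopes decrease along $[0,1]$ and lie in $[-2,2]$, so the errors sum to at most $a^2$. The midpoint rule underestimates the integral of $t^2/2$. Thus it overestimates the line integral of $h^*$ by at most $a^2$. Applying this to one coordinate at a time proves the claim. ∎

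*Proof of Proposition 1.* The decision $\hat z_j$ minimizes $G_j$; in an empty cell, every decision does. For any other cellwise rule $(z_j)$, it follows that

$$
\sum_j\pi_j\bar h_j(\hat z_j)\le\sum_j\pi_j\bar h_j(z_j)+2\Delta .
$$

Taking every $z_j$ to be the best constant decision and using (A.2) bounds the harm. For the regret, let $z_j$ minimize $h(\cdot;\xi_j)$. This rule has regret at most $Ca$ if $\beta=1$, by Lipschitz continuity, and at most $Ca^2$ if $\beta\ge2$, by Lemma 1. ∎

### A.2. Proof of Proposition 2

Let $\widehat W(t)=\int W(u)\cos(tu_1)\,du$. We first claim that some $t>0$ satisfies $\widehat W(t)>0$ and $9\widehat W(3t)<\widehat W(t)$.

Suppose not. Since $\widehat W\ge\frac12$ near zero, iterating $\widehat W(3t)\ge\widehat W(t)/9$ gives $\widehat W(t)\ge c_0/(1+t^2)$ for all $t\ge0$ and some $c_0>0$. Let $\varphi_s$ be the density of $\mathcal N(0,sI)$. Because $W$ is radial,

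$$
\|W\|_\infty\ge\int W\varphi_s=(2\pi)^{-d}\int\widehat W(\|\omega\|)\,e^{-s\|\omega\|^2/2}\,d\omega .
$$

For $d\ge2$, the right side diverges as $s\downarrow0$. This proves the claim.

For this $t$ and a number $\mu\in[0,\frac13)$, define

$$
f(\theta)=\mu\cos\theta+\cos3\theta,\qquad
\tilde f(\theta)=\mu\widehat W(t)\cos\theta+\widehat W(3t)\cos3\theta .
$$

If $\widehat W(3t)<0$, take $\mu=0$, so that $f$ and $\tilde f$ have opposite signs. Otherwise take $3\widehat W(3t)/\widehat W(t)<\mu<\frac13$. The identity $\cos3\theta=(4\cos^2\theta-3)\cos\theta$ then shows that $\tilde f$ has the sign of $\cos\theta$, and $\int_0^{2\pi}f\operatorname{sign}\tilde f=4\mu-\frac43$. In both cases,

$$
I:=\int_0^{2\pi}f\operatorname{sign}\tilde f<0 .
$$

Let $X$ be uniform with first coordinate $X^{(1)}$. Set $Y=f(tX^{(1)}/b_n)/2$, $\mathcal Z=[-1,1]$, and $c(z;y)=-zy$ for $|y|\le1$. The decision at $x$ is the sign of

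$$
(nb_n^d)^{-1}\sum_iW((X_i-x)/b_n)Y_i .
$$

At each interior $x$, this statistic has mean $\tilde f(tx_1/b_n)/2+o(1)$ and variance $O((nb_n^d)^{-1})$. The phase $tX^{(1)}/b_n$ modulo $2\pi$ converges in total variation to the uniform law, and $\tilde f$ has finitely many zeros per period. The expected cost therefore converges to $-I/(4\pi)>0$. The constant decision $z=0$ costs zero. ∎

### A.3. Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* Grouping terms by edges gives

$$
\sum_j(Lf(z_j))_j=\sum_{\text{edges }\{j,j'\}}\Big(\big[f_j(z_j)-f_j(z_{j'})\big]+\big[f_{j'}(z_{j'})-f_{j'}(z_j)\big]\Big)\le0 .
$$

Hence $\sum_jF_j(z_j)\le\sum_jn_jf_j(z_j)\le\sum_jn_jf_j(z)$. The last sum equals $\sum_jF_j(z)$ because the columns of $L$ sum to zero. ∎

*Proof of Theorem 1.* For $\beta\ge3$, $\alpha^*$ is the smaller of $\beta/(2\beta+d)$ and $2\beta/(\beta d+8)$. The choices in (2) therefore give

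$$
(nr^d)^{-1}\le C\varepsilon^2,\qquad (na^d)^{-1}\le Cr^4 .
$$

The proof has three steps.

**Step 1: The pilot.** Let $U$ be the vector of monomials of degree at most $\beta-1$. Let $\lambda_0>0$ be the least eigenvalue of $\int_{[-1/2,1/2]^d}UU^\top$, and define

$$
M_k=(nr^d)^{-1}\sum_{X_i\in\text{block }k}U\Big(\frac{X_i-\zeta_k}r\Big)U\Big(\frac{X_i-\zeta_k}r\Big)^{\!\top}.
$$

Let $\mathcal E$ be the event on which the following hold:

- every cell satisfies $p_{\min}na^d/2\le n_j\le2p_{\max}na^d$;
- every block contains at most $2p_{\max}nr^d$ observations;
- every $M_k$ has least eigenvalue at least $p_{\min}\lambda_0/2$.

Both $na^d$ and $nr^d$ grow as positive powers of $n$. Bernstein's inequality and a union bound give $\mathbb P(\mathcal E^c)\le C/n$. The procedure uses uniform weights on $\mathcal E^c$, which adds at most $C/n$ to harm and regret. From now on we work on $\mathcal E$.

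Write $g(z;x)=\sum_iv_i(x)c(z;Y_i)$. For $X_i$ in block $k$,

$$
v_i(x)=\frac{\psi_k(x)}{nr^d}\,U\Big(\frac{x-\zeta_k}r\Big)^{\!\top}M_k^{-1}U\Big(\frac{X_i-\zeta_k}r\Big).
$$

These weights reproduce polynomials of degree at most $\beta-1$ and vanish unless $\|x-X_i\|_\infty\le2r$. Each $x$ belongs to the support of at most $Cnr^d$ of them. Their derivatives of order $m\le2$ are bounded by $Cr^{-m}/(nr^d)$.

Two consequences follow. Under Assumption 1, the derivatives of $g(z;\cdot)$ of order $m\le2$ are bounded by $Cr^{-m}$, uniformly in $z$. Under Assumption 2 as well, Taylor's theorem and (A.1) give

$$
\mathbb E\Big[\sup_z|g(z;x)-h(z;x)|\ \Big|\ X_{1:n}\Big]\le C\big(r^\beta+(nr^d)^{-1/2}\big).
\tag{A.3}
$$

This holds for every $x\in\mathcal X$, including the design points, and the right side is at most $C\varepsilon$.

**Step 2: Harm.** Let $L$ be the Laplacian of the grid of cells and let $A=N+\lambda L$. The normal equations for the correction are

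$$
(Au(z))_j=\sum_{i:j(i)=j}\big[c(z;Y_i)-g(z;X_i)\big].
$$

Put $\mathbf g_j(z)=g(z;\xi_j)$ and $f=\mathbf g+u$, so that $f_j$ is the fitted objective in cell $j$. Then $Af=G+\Xi$, where

$$
\Xi_j(z)=\lambda(L\mathbf g(z))_j+\sum_{i:j(i)=j}\big[g(z;\xi_j)-g(z;X_i)\big].
$$

At an interior cell, $(L\mathbf g)_j$ is a sum of second differences and is bounded by $Ca^2/r^2$. At each of the at most $2da^{1-d}$ boundary cells, it is bounded by $Ca/r$. Since $\lambda=na^{d-2}b^2$,

$$
\frac1n\sum_j\sup_z|\Xi_j(z)|\le C\Big(\frac{b^2}{r^2}+\frac{b^2}r+\frac ar\Big)\le C\Big(\ell_n^{-2}+\frac ar\Big).
$$

The decision is a constant $\hat z_j$ on each cell. Applying Lemma 2 with $F=G+\Xi$ gives, for every $z\in\mathcal Z$,

$$
\sum_j\pi_j\bar h_j(\hat z_j)\le\sum_j\pi_j\bar h_j(z)+2\Delta+C\Big(\ell_n^{-2}+\frac ar\Big).
$$

We have $a/r\le C\varepsilon^{1/2-1/\beta}$, and (A.2) gives $\mathbb E\Delta\le Cr^2\le C\varepsilon^{2/\beta}$. This proves the harm bound.

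**Step 3: Regret.** Set $w_{ji}=(A^{-1})_{j,j(i)}$. The matrix $A$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries, so $w_{ji}\ge0$. Since $A\mathbf 1=N\mathbf 1$, we also have $\sum_iw_{ji}=1$. Now

$$
f_j(z)-h(z;\xi_j)=(g-h)(z;\xi_j)+\sum_iw_{ji}(h-g)(z;X_i)+\sum_iw_{ji}\big[c(z;Y_i)-h(z;X_i)\big].
$$

Applying (A.3) to the first two terms and (A.1) to the third gives

$$
\mathbb E\Big[\sup_z|f_j(z)-h(z;\xi_j)|\ \Big|\ X_{1:n}\Big]\le C\varepsilon+C\Big(\sum_iw_{ji}^2\Big)^{1/2}.
$$

The regret of $\hat z_j$ at $\xi_j$ is at most twice this supremum. By Lemma 1 and the Cauchy–Schwarz inequality, the conditional expected regret is at most $C(\varepsilon+\sqrt{\mathcal V})$, where

$$
\mathcal V=a^d\sum_{j,i}w_{ji}^2\le a^d\big(\max_jn_j\big)\operatorname{tr}(A^{-2}).
$$

The eigenvalues of $L$ are

$$
\sum_{l=1}^d4\sin^2(\pi ak_l/2)\ge4a^2\|k\|^2,\qquad k\in\{0,\dots,a^{-1}-1\}^d.
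$$

Moreover, $A\succeq\frac12p_{\min}na^d\,(I+b^2a^{-2}L)$. Comparing ordered eigenvalues yields

$$
\mathcal V\le\frac Cn\sum_k\frac1{(1+b^2\|k\|^2)^2}\le\frac Cn
\begin{cases}
b^{-d},&d\le3,\\
b^{-4}\log n,&d=4,\\
b^{-4}a^{4-d},&d\ge5.
\end{cases}
$$

Substitute $b=r/\ell_n$. For $d\le4$, use $(nr^d)^{-1}\le C\varepsilon^2$. For $d\ge5$, use $(na^d)^{-1}\le Cr^4$ and $a^4\le\varepsilon^2$. In every case,

$$
\mathcal V\le C\ell_n^4\,\varepsilon^2(\log n)^{\mathbb 1\{d=4\}},
$$

which proves the regret bound. ∎

## B. Proofs in Section 4

### B.1. Proof of Theorem 2

The assumption on $\alpha$ says that $\beta(1/\alpha-d/2)<4$. We may therefore fix an even integer $K\ge2$ such that

$$
\frac{K\beta+4}\alpha-\frac{K\beta d}2\le4K-6 .
$$

Constants and $o(1)$ terms below depend only on $(\alpha,\beta,d)$, and $n$ is sufficiently large. In place of (2), set

$$
B=\big\lfloor n^{\alpha/(K\beta+4)}\big\rfloor,\qquad
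\varepsilon=B^{-K\beta-4},\qquad
a=B^{-K\beta/2}=B^2\sqrt\varepsilon,
$$

$$
\delta=\varepsilon B^{2K},\qquad
\rho_k=\varepsilon B^{k\beta+2}=B^{(k-K)\beta-2}\quad(1\le k\le K).
$$

Then $1/a$ is an integer, $\delta\le B^{-4}$, and $\rho_k\le B^{-2}$. The hypothesis of the theorem and the choice of $K$ give

$$
\mathcal R_n(\beta,1)\le\varepsilon,\qquad na^d\le CB^{4K-6}.
\tag{B.1}
$$

We use cells of side $a$ and denote the random query context by $x=(x_1,\dots,x_d)$.

Costs need only be measurable in the outcome. By a Borel isomorphism, we may thus identify the outcome space with $[0,1]^d\times\{1,\dots,n^3\}\times\{\pm1\}$ and write $Y=(V,T,S)$. Under the reference distribution $P_0$, the context is uniform and $V=X$. The label $T$ and the sign $S$ are uniform, independent of each other, and independent of $X$. We write $Q[f]=\int f\,dQ$.

The proof has five steps.

**Step 1: Smooth digits.** Fix a smooth $\Gamma:\mathbb R\to\mathbb R$ such that $\Gamma(s+1)=\Gamma(s)+1$, $0\le\Gamma\le1$ on $[0,1]$, and $\Gamma=0$ on $[0,1-\frac1{8dK}]$. Then $|\Gamma(s)-s|\le1$ for all $s$. For $v\in[0,1]$, define

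$$
F_1(v)=\Gamma(Bv),\qquad
F_k(v)=\Gamma(B^kv)-B\,\Gamma(B^{k-1}v)\quad(2\le k\le K),
$$

and let $F_0(v)=B^Kv-\Gamma(B^Kv)$. Telescoping gives

$$
v=\sum_{k=1}^KB^{-k}F_k(v)+B^{-K}F_0(v).
\tag{B.2}
$$

We have $|F_0|\le1$. For $k\ge1$, we have $|F_k|\le B+1$, and the derivatives of $F_k$ of order at most $\beta$ are bounded by $CB^{k\beta}$.

Call $x$ *regular* if, for every coordinate $l$:

- the fractional part of $B^kx_l$ is at most $1-\frac1{8dK}$ for each $1\le k\le K$;
- $x_l$ is at distance greater than $2a/B$ from $a\mathbb Z$.

A uniform $x$ is regular with probability at least $\frac78-4d/B$. For regular $x$ and $k\ge1$, $F_k(x_l)$ is the $k$th base-$B$ digit of $x_l$, and so belongs to $\{0,\dots,B-1\}$.

**Step 2: Consequences of low regret under $P_0$.** Consider the costs $z$ and $-z$ on $\mathcal Z=[-1,1]$. When $Q[1]\le0$, their regrets sum to at least $2$. Hence $\mathbb P_0(Q[1]\le0)\le\varepsilon$. When $Q[1]>0$, we rescale $Q$ to have mass one, which does not change its minimizers. All events below are understood to include $\{Q[1]>0\}$.

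Let $f$ be a bounded function of the outcome with conditional mean $\bar f(x)$ under $P_0$. Suppose $\|f\|_*$ bounds both $|f|$ and the derivatives of $\bar f$ of order at most $\beta$. The cost $zf(y)/\|f\|_*$ on $[-1,1]$ defines an instance in $\mathcal P_\beta(1)$. Its regret is $2|\bar f(x)|/\|f\|_*$ whenever $\bar f(x)Q[f]<0$. Therefore,

$$
\mathbb E_0\big[\,|\bar f(x)|\;\mathbb 1\{\bar f(x)Q[f]<0\}\big]\le\varepsilon\|f\|_*/2 .
\tag{B.3}
$$

The same $Q$ satisfies (B.3) for every such $f$, because the procedure does not see the cost. We use three families of functions.

*(i) Location.* Take $f=V_l-s$, for which $\|f\|_*=1$ suffices, and integrate (B.3) over $s\in[0,1]$. If $x$ is regular and $|Q[V_l]-x_l|>a/B$, the integral inside the expectation is at least $(a/B)^2/2$. This event thus has probability at most $\varepsilon B^2/a^2=B^{-2}$.

*(ii) Digits.* Take $f=F_k(V_l)-m\pm\rho_k$, where $k\ge1$ and $m\in\{0,\dots,B-1\}$. Since $\|f\|_*\le CB^{k\beta}$,

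$$
\mathbb P_0\big(F_k(x_l)=m,\ |Q[F_k(V_l)]-m|>\rho_k\big)\le C\varepsilon B^{k\beta}/\rho_k=CB^{-2}.
$$

The union of these events over $m$, $k$, and $l$ has probability $O(1/B)$.

*(iii) Noise.* For $\kappa\in\{\pm1\}^{n^3}$, let $\chi_\kappa=S\kappa_T$, which has conditional mean zero. Taking $f=\chi_\kappa\pm B\varepsilon/2$ and $\|f\|_*=2$ gives

$$
\mathbb P_0\big(|Q[\chi_\kappa]|>B\varepsilon/2\big)\le4/B .
$$

Write $Q[\chi_\kappa]=\sum_\tau q_\tau\kappa_\tau$, where $q_\tau=Q[S\,\mathbb 1\{T=\tau\}]$. For fixed $q\ne0$ and uniformly random $\kappa$, this sum has second moment $\|q\|_2^2$ and fourth moment at most $3\|q\|_2^4$. By the Paley–Zygmund inequality, its absolute value exceeds $\|q\|_2/2$ with probability at least $3/16$. Averaging the last display over $\kappa$ yields $\mathbb P_0(\|q\|_2>B\varepsilon)=O(1/B)$.

Finally, (B.1), the Chernoff bound, and a union bound show that $\max_jn_j\le B^{4K-5}$ with probability $1-o(1)$. The labels $T_1,\dots,T_n$ are distinct with probability at least $1-1/n$.

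Let $\mathcal G$ be the event that $Q[1]>0$, the query is regular, the labels are distinct, and, for all $l$ and all $1\le k\le K$,

$$
\begin{gathered}
|Q[V_l]-x_l|\le a/B,\qquad |Q[F_k(V_l)]-F_k(x_l)|\le\rho_k,\\
\|q\|_2\le B\varepsilon,\qquad \max_jn_j\le B^{4K-5}.
\end{gathered}
\tag{B.4}
$$

This event is determined by $O=(\mathcal D_n,x,\text{seed})$, and $\mathbb P_0(\mathcal G)\ge\frac78-o(1)$. On $\mathcal G$, identity (B.2) also gives

$$
|Q[F_0(V_l)]|\le1+B^{K-1}a+\sum_{k=1}^KB^{K-k}\rho_k\le1+B^{-1}+KB^{-2}\le2 .
\tag{B.5}
$$

**Step 3: A task that reports the location.** For $m\in\{0,\dots,B-1\}$ and $t\in[-1,1]$, define a function that is affine in $w$:

$$
\phi_k(m,t;w)=m^2-2mw+\tfrac14\big(\rho_kt^2-2t(w-m)\big).
$$

Suppose $w=m^*+\rho_kt^*$, where $m^*\in\{0,\dots,B-1\}$ and $|t^*|\le1$. We claim that

$$
\phi_k(m,t;w)-\phi_k(m^*,t^*;w)\
\begin{cases}
=\rho_k(t-t^*)^2/4,&m=m^*,\\
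\ge1/4,&m\ne m^*.
\end{cases}
\tag{B.6}
$$

The first line follows by expansion. For the second, note that $\rho_k\le\frac18$, so

$$
\phi_k(m^*,t^*;w)+w^2=(\rho_k^2-\rho_k/4)\,t^{*2}\le0 .
$$

If $m\ne m^*$, then $|w-m|\ge\frac78$, and

$$
\phi_k(m,t;w)+w^2\ge|w-m|^2-\tfrac12|w-m|\ge\tfrac14 .
$$

This proves (B.6).

A *report* $\theta$ consists of a pair $(m_{lk},t_{lk})$ as above for each $l\le d$ and $k\le K$, together with numbers $u_l\in[-2,2]$. Its score and its reported location are

$$
\Pi(\theta;Y)=\sum_{l=1}^d\Big[B^{-2}\sum_{k=1}^K\phi_k\big(m_{lk},t_{lk};F_k(V_l)\big)+u_l^2-2u_lF_0(V_l)\Big],
$$

$$
\mathsf x_l(\theta)=\sum_{k=1}^KB^{-k}(m_{lk}+\rho_kt_{lk})+B^{-K}u_l .
$$

On $\mathcal G$, (B.4) and (B.5) allow us to define a report $\theta^*$ by

$$
m^*_{lk}=F_k(x_l),\qquad m^*_{lk}+\rho_kt^*_{lk}=Q[F_k(V_l)],\qquad u_l^*=Q[F_0(V_l)].
$$

Since $\phi_k$ is affine in $w$ and $Q[1]=1$, (B.6) shows that $\theta^*$ minimizes $Q[\Pi(\theta;\cdot)]$. By (B.2), $\mathsf x_l(\theta^*)=Q[V_l]$.

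Now suppose that $Q[\Pi(\theta;\cdot)]\le Q[\Pi(\theta^*;\cdot)]+\delta$. Because $\delta<B^{-2}/4$, (B.6) forces $m_{lk}=m^*_{lk}$ for all $l$ and $k$. It follows that

$$
\rho_k|t_{lk}-t^*_{lk}|\le2B\sqrt{\rho_k\delta},\qquad |u_l-u_l^*|\le\sqrt\delta .
$$

Since $\beta\ge2$,

$$
B^{1-k}\sqrt{\rho_k}=B^{-K+(k-K)(\beta/2-1)}\le B^{-K}.
$$

Consequently,

$$
|\mathsf x_l(\theta)-\mathsf x_l(\theta^*)|\le(2K+1)B^{-K}\sqrt\delta=(2K+1)\sqrt\varepsilon\le a/B .
$$

Together with (B.4) and the regularity of $x$, this proves the following statement on $\mathcal G$:

$$
Q[\Pi(\theta;\cdot)]\le Q[\Pi(\theta^*;\cdot)]+\delta
\quad\Longrightarrow\quad
\mathsf x(\theta)\text{ lies in the cell of }x .
\tag{B.7}
$$

**Step 4: Signs that the procedure cannot detect.** Let $\sigma$ assign a sign $\sigma_j$ to each cell. We regard $\sigma$ as a function on $\mathbb R^d$ that equals $1$ outside $\mathcal X$. For $\kappa\in\{\pm1\}^{n^3}$, let $P_{\sigma,\kappa}$ agree with $P_0$ except that

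$$
S=\sigma(X)\kappa_T .
$$

Under this distribution, $\chi_\kappa(Y)=\sigma(X)$.

Draw all coordinates of $(\sigma,\kappa)$ as independent fair signs, and then draw the data from $P_{\sigma,\kappa}$. Condition on the contexts, on distinct labels $T_1,\dots,T_n$, on $\sigma$, and on the coordinates of $\kappa$ at unobserved labels. The variables $S_i=\sigma(X_i)\kappa_{T_i}$ are then independent fair signs. This has two consequences:

- On the event of distinct labels, $O$ has the same law as under $P_0$. In particular, $\mathbb P(\mathcal G)=\mathbb P_0(\mathcal G)$.
- Given such a value of $O$, the signs $\sigma_j$ and the unobserved coordinates of $\kappa$ remain independent and fair.

Since $\kappa_{T_i}=S_i\sigma(X_i)$,

$$
Q[\chi_\kappa]=\sum_j\sigma_j\sum_{i:j(i)=j}S_iq_{T_i}+\sum_{\tau\notin\{T_1,\dots,T_n\}}q_\tau\kappa_\tau .
$$

On $\mathcal G$, the Cauchy–Schwarz inequality and (B.4) give

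$$
\mathbb E\big[Q[\chi_\kappa]^2\mid O\big]\le\big(\max_jn_j\big)\|q\|_2^2\le B^{4K-3}\varepsilon^2=\delta^2/B^3 .
$$

By Chebyshev's inequality, the event

$$
\mathcal G'=\mathcal G\cap\{|Q[\chi_\kappa]|\le\delta/B\}
$$

has probability at least $\frac78-o(1)$.

**Step 5: The harmful instance.** We can write $\Pi(\theta;Y)=\Lambda(\theta)^\top\Phi(Y)$, where

$$
\Phi(Y)=\Big(1,\ \big(F_k(V_l)/B\big)_{l\le d,\,1\le k\le K},\ \big(F_0(V_l)\big)_{l\le d}\Big).
$$

The factor $B^{-2}$ in $\Pi$ ensures that $\|\Lambda(\theta)\|$ and $\|\Phi(Y)\|$ are both at most a constant $C_0=C_0(d,K)$. Define two vectors in the unit ball of $\mathbb R^{d_z^*}$, where $d_z^*=d(K+1)+2$:

$$
z(\theta)=\Big(\frac{\Lambda(\theta)}{4C_0},\ \frac34\,\sigma(\mathsf x(\theta))\Big),\qquad
\Psi(Y)=\Big(\frac{\Phi(Y)}{4C_0},\ \frac34\,\chi_\kappa(Y)\Big).
$$

Let $\mathcal Z$ be the closed convex hull of the points $z(\theta)$, and let $c(z;y)=z^\top\Psi(y)$. For every $(\sigma,\kappa)$, the instance $(P_{\sigma,\kappa},\mathcal Z,c)$ belongs to $\mathcal P(d_z^*)$. Its fitted objective, with $Q$ normalized as in Step 2, satisfies

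$$
\hat h_n(z(\theta);x)=\frac{Q[\Pi(\theta;\cdot)]}{16C_0^2}+\frac9{16}\,\sigma(\mathsf x(\theta))\,Q[\chi_\kappa].
$$

Work on $\mathcal G'$. By (B.7), $\sigma(\mathsf x(\theta^*))=\sigma(x)$. A report with this same sign has a fitted cost at least that of $\theta^*$. By (B.7) again, a report with the opposite sign has a fitted cost that is larger by at least

$$
\eta:=\frac\delta{16C_0^2}-\frac{9\delta}{8B}>0 .
$$

Let $z_\circ$ denote the last coordinate of $z$. We have shown that

$$
\hat h_n(z;x)-\hat h_n(z(\theta^*);x)\ \ge\ \frac{2\eta}3\Big(\frac34-z_\circ\,\sigma(x)\Big)
$$

at every point $z=z(\theta)$. Both sides are affine in $z$, so the inequality holds throughout $\mathcal Z$. Since $|z_\circ|\le\frac34$ on $\mathcal Z$, every minimizer of the fitted objective has $z_\circ=\frac34\sigma(x)$.

The true objective satisfies

$$
\Big|h(z;x)-\frac34z_\circ\,\sigma(x)\Big|\le\frac1{16}\qquad\text{for all }z\in\mathcal Z .
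$$

Averaging over $(\sigma,\kappa)$, the expected cost of the procedure is therefore at least

$$
\frac9{16}\big(2\,\mathbb P(\mathcal G')-1\big)-\frac1{16}\ \ge\ \frac{23}{64}-o(1).
$$

The average cost of the best constant decision is at most

$$
\frac1{16}+\frac9{16}\,\mathbb E\Big|\int_{\mathcal X}\sigma\Big|\le\frac1{16}+a^{d/2}.
$$

The average harm is thus at least $\frac{19}{64}-o(1)$. For all sufficiently large $n$, some fixed pair $(\sigma,\kappa)$ has harm at least $\frac14$. ∎

### B.2. Proof of Theorem 3

For the upper bound, use Proposition 1 when $\beta\le2$. When $\beta\ge3$, use Theorem 1 with $\ell_n=\max\{1,(\log n)^{1/4}\}$.

For $d\ge5$ and $\beta\ge3$, the lower bound follows from Theorem 2, since a safe procedure eventually has $\mathcal H_n(d_z^*)<\frac14$.

In the remaining cases, the lower bound is the classical one and holds for every procedure. We recall the argument. Let $X$ be uniform, $Y\in\{\pm1\}$, and $c(z;y)=zy$ on $\mathcal Z=[-1,1]$. Use blocks of side $r\asymp n^{-1/(2\beta+d)}$, and set

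$$
\mathbb E[Y\mid X=x]=c_0r^\beta\sum_k\theta_k\,\varphi\big((x-\zeta_k)/r\big),\qquad\theta_k\in\{\pm1\}.
$$

Here $\varphi$ is smooth, supported in $(-\frac12,\frac12)^d$, and equal to one on $[-\frac14,\frac14]^d$. For a small constant $c_0>0$, these instances belong to $\mathcal P_\beta(1)$.

Two instances that differ in one $\theta_k$ have sample laws with Kullback–Leibler divergence at most $Cc_0^2nr^{2\beta+d}\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. At any $x$ in the central cube of block $k$, the regrets of a given decision under these two instances sum to $2c_0r^\beta$. Averaging over $\theta$ and integrating over the central cubes gives

$$
\mathcal R_n(\beta,1)\ge2^{-d-1}c_0r^\beta,
$$

which is of order $n^{-\beta/(2\beta+d)}$. ∎
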